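# THE COST OF TIES IN AUDITED POLICY COMPARISON: AN INSTANCE-OPTIMAL CONFIDENCE BAND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When rewards are missing not at random, a cell that two policies visit equally often adds nothing to the sharp interval for their value difference. It can still lengthen every valid confidence interval, because the equality must be learned from data. We determine by how much. For a finite MDP with finitely many reward values, observed transitions, and i.i.d. records, we characterize the smallest asymptotic root-$n$ excess of a locally uniformly valid confidence bound at each fixed data law. For error level $\alpha\le1/4$ it equals
$$\sigma\log^{1/2}(1/\alpha)+\kappa\log^{1/4}(1/\alpha)$$
up to absolute constants. Here $\sigma$ is the largest standard deviation of an endpoint branch, and $\kappa$ comes from a convex program in the covariance of the tied terms. One explicit band attains this order at all laws simultaneously, without no-atom or nondegeneracy conditions. With $S$ states, the excess of a recently proposed sign-envelope band can be reduced by a factor of order $S^{1/4}$ in some MDPs. Under that band's assumptions, no larger order of improvement is possible.

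## 1 INTRODUCTION

**Motivation.** Anonymous (2027), henceforth the source paper, compares two policies when the recording of a reward depends on its value. Let $c_x$ be their occupancy difference at a state–action cell $x$. If the cell's reward mean is known to lie in $[m_x-h_x,m_x+h_x]$, the sharp upper bound on the value difference is
$$U=\sum_x\bigl(c_xm_x+|c_x|h_x\bigr).\tag{1}$$
A tied cell, with $c_x=0$, has audit score zero. It also makes (1) nondifferentiable. The source paper restores coverage with a *sign envelope*, which takes the worse sign in every near-tied cell on every bootstrap draw. Its Appendix C notes that the resulting slack persists at first order and makes no claim that the band is shortest.

**Main research questions.**

- **Q1.** How much slack must every valid band have in a given MDP?
- **Q2.** Can one procedure attain this amount in all MDPs?
- **Q3.** How far is the sign envelope from this limit?

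**Main result: a formula for the unavoidable slack.** The *slack* of an upper confidence bound $\widehat U$ is the limiting mean of $\sqrt n(\widehat U-U)_+$. Near a fixed law, $U$ is a differentiable term plus the absolute values of $J$ terms that vanish at that law. Let $v$ and $a_1,\dots,a_J$ be their influence functions, and let $V_{ij}=\langle a_i,a_j\rangle$. Define
$$\sigma=\max_{z\in\{\pm1\}^J}\Bigl\|v+\sum_jz_ja_j\Bigr\|,\qquad \tau=\sum_j\|a_j\|,\qquad \kappa=\inf_{w>0,\ \sum_j w_j=1}\Bigl(\sum_{i,j}\frac{V_{ij}^2}{w_iw_j}\Bigr)^{1/4},\tag{2}$$
with $\kappa=\tau=0$ if $J=0$. Put $\lambda=\log(1/\alpha)$. In the finite model of Section 3, and for $\alpha\le1/4$, Theorem 5 gives
$$\text{optimal slack}\ \asymp\ \sigma\lambda^{1/2}+\kappa\lambda^{1/4}.\tag{3}$$
The constants do not depend on the MDP, the policies, the discount, the sensitivity level, the audited cells, or $\alpha$.

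**Corollary 1 (How far the sign envelope can be improved).** *Under the conditions of Theorem 5, suppose $\sigma>0$ and no respondent expectile falls on an atom. The sign envelope has slack of order $\tau+\sigma\lambda^{1/2}$. For absolute constants $c,C>0$, the ratio of its slack to the optimum lies between*
$$c\sqrt{1+\tau/(\sigma\lambda^{1/2})}\qquad\text{and}\qquad CS^{1/4}.$$
*Along laws within $O(n^{-1/2})$ of the given law, the slack of Algorithm 1 is at most $C$ times that of the sign envelope.*

**Corollary 2 (Zero-score cells can dominate the uncertainty).** *Fix the discount, a sensitivity level $\Gamma>1$, and $\alpha\le1/4$. For each $S\ge2$ there is an $S$-state instance in which every cell with positive audit score is audited, so the sharp width is zero. Its optimal slack has order $S^{1/4}$, and the sign envelope's has order $S^{1/2}$. Auditing the zero-score cells as well reduces the optimal slack to order one.*

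Both corollaries are proved in Appendix A.

**Ties by hand: two noise patterns.** Take $v=0$, fix $\alpha$, and give each of $J$ tied terms unit variance. If their errors are identical, then $\sigma=\kappa=\tau=J$, and the envelope is optimal in order. If their errors are independent, then $\sigma=J^{1/2}$, $\kappa=J^{3/4}$, and $\tau=J$. The envelope still pays order $J$, although $J^{3/4}$ suffices. Cellwise variances therefore cannot answer Q1.

**Why sequential dependence matters.** An error in one transition row propagates to later states, so the dynamics determine the correlations in $V$. For random walks on a torus at long horizons, the possible improvement is a constant in dimension one, $\sqrt{\log S}$ in dimension two, and $S^{1/6}$ in dimension three (Section 6).

**Contribution and procedure.** The program for $\kappa$ and its dual supply the two halves of (3). The minimizing weights give a quadratic upper bound on the tied terms, from which the sampling noise can be subtracted. The dual solution is the covariance of a Gaussian perturbation that breaks the ties and is hard to detect.

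## 2 RELATED WORK

**Inference on sensitivity bounds.** Guerdan et al. (2024) study cancellation of shared uncertainty, and Yadlowsky et al. (2022) give regular inference for expectile bounds. When an upper endpoint is a *minimum* of branches, any one branch gives a valid bound. Dorn et al. (2025) and Ji et al. (2023) exploit this fact. The endpoint (1) is a *maximum*, so every plausible branch must be covered. Hirano & Porter (2012) and Fang & Santos (2019) explain why regular estimation and the ordinary bootstrap fail at such points. They do not quantify the shortest valid band.

**Testing in $\ell_1$.** The link between interval length and testing goes back to Pratt (1961). Quadratic statistics and mixture lower bounds are classical (Ingster & Suslina, 2003). The closest results concern independent or multinomial coordinates. For diagonal $V$, (2) gives $\kappa=(\sum_jV_{jj}^{2/3})^{3/4}$. This is the expression in the $2/3$-norm law of Valiant & Valiant (2017) and the dense $\ell_1$ rate of Chhor et al. (2024). The two powers of $\lambda$ appear for uniformity testing in Diakonikolas et al. (2018). We treat arbitrary, possibly singular, covariance, for which we know of no earlier characterization.

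**Borrowed tools.** The weights in (2) are a Frobenius-norm variant of Pietsch factorization (see Tropp, 2009). Inequality (8) below is the little Grothendieck inequality (see Nesterov, 1998). Our quadratic tail bound follows Birgé (2001), and our fallback bound is an intersection–union bound (Berger, 1982).

## 3 SETUP AND ASSUMPTIONS

**Environment and feedback.** The MDP has $S$ states, finitely many actions, discount $\gamma\in(0,1)$, and a known initial law. For fixed stationary policies $\pi_0,\pi_1$, let $c_x=d^{\pi_1}(x)-d^{\pi_0}(x)$ be the difference of normalized discounted occupancies. Rewards take finitely many values in $[0,1]$.

Cell $x$ has response rate $\rho_x$ and respondent reward law $F_x$, with mean $\mu_x$. Within a cell, the odds of missingness at two reward values differ by a factor of at most $\Gamma>1$. On a fixed set of audited cells, missing rewards are recovered with positive probability, independently of their values.

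A *record* contains the cell, the next state, the response and recovery indicators, and the reward if it was recorded or recovered.

**Assumption 1 (Finite interior model).** *We observe $n$ i.i.d. records from $P\in\mathcal P$. The class $\mathcal P$ consists of all laws with a fixed finite support for which the recovered and respondent laws in each audited cell satisfy the odds restriction strictly. The support includes respondents and nonrespondents in every cell, and recoveries in every audited cell.*

Thus $\mathcal P$ is open in a probability simplex. Known structural zeros are allowed.

**The sharp endpoint.** The upper expectile $e_+(F)$ solves $\Gamma\,\mathbb E_F(R-e)_+=\mathbb E_F(e-R)_+$. The lower expectile $e_-(F)$ solves the same equation with $1/\Gamma$ in place of $\Gamma$. In an unaudited cell, set
$$m_x\pm h_x=\rho_x\mu_x+(1-\rho_x)e_\pm(F_x).$$
In an audited cell, $m_x$ is the identified reward mean and $h_x=0$. By Proposition 3 and Theorem 4 of the source paper, (1) is the largest value difference compatible with $P$, and it is attained.

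**Validity and slack.** A sequence of possibly randomized bounds $\widehat U_n$ is *honest* if, for every compact $\mathcal K\subset\mathcal P$,
$$\liminf_n\inf_{P\in\mathcal K}\mathbb P_P\{\widehat U_n\ge U(P)\}\ge1-\alpha.$$
Because $U(P)$ is attained, this condition is necessary even if one asks only to cover the true value difference. Define
$$\operatorname{slack}_P(\widehat U)=\lim_{b\to\infty}\limsup_n\mathbb E_P\min\bigl\{b,\sqrt n(\widehat U_n-U(P))_+\bigr\}.\tag{4}$$
Slack along a sequence $P_n$ is defined by replacing $P$ with $P_n$. Lower bounds follow by exchanging the policies. Using level $\alpha/2$ on each side gives whole-set coverage.

## 4 THE COST OF TIES

### 4.1 The local form of the endpoint

The endpoint has a kink at an occupancy tie. It has another when an expectile falls on an atom, a case excluded by the source paper's condition (63). The next identity lets us treat both together.

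**Proposition 3 (Expectiles as sums of absolute values).** *Let $F$ have support $r_1<\dots<r_k$, and put $r_0=-\infty$. For $0\le i\le k$, set $\omega_i(r)=1+(\Gamma-1)\mathbb I\{r>r_i\}$ and $f_i=\mathbb E_F[R\omega_i(R)]/\mathbb E_F\omega_i(R)$. Then*
$$e_+(F)=\mathbb E_FR+\tfrac12\sum_{i=1}^k|f_i-f_{i-1}|.$$

Let $f^+_{x,i}$ and $f^-_{x,i}$ be these ratios for $R$ and $-R$ under $F_x$. Define the smooth functions
$$b^\pm_{x,i}=\tfrac12c_x(1-\rho_x)(f^\pm_{x,i}-f^\pm_{x,i-1}).$$
An unaudited cell in which $c_x$ has sign $\pm$ contributes $c_x\mu_x+\sum_i|b^\pm_{x,i}|$ to (1).

**Patterns.** Given a reference law $\widetilde P$ and a threshold $\delta\ge0$, build a function $M$ and a list of functions $k=(k_1,\dots,k_J)$ as follows.

1. For an audited cell, add $c_xm_x$ to $M$.
2. For an unaudited cell with $|c_x(\widetilde P)|\le\delta$, add $c_xm_x$ to $M$ and list $c_xh_x$.
3. For any other cell, freeze the sign of $c_x(\widetilde P)$ and add $c_x\mu_x$ to $M$. List each corresponding $b_{x,i}$ with $|b_{x,i}(\widetilde P)|\le\delta$. Add each remaining $b_{x,i}$ to $M$, multiplied by its frozen sign at $\widetilde P$.

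At every law that agrees with the frozen signs,
$$U=M+\sum_j|k_j|.\tag{5}$$

Influence functions lie in $\mathcal H=\{\theta:\mathbb E_P\theta=0\}$, with the $L^2(P)$ inner product. For the two products in step 2, we define them by differentiating only $c_x$. The functions $v,a_j$ in (2) are those of $M,k_j$ for $\widetilde P=P$ and $\delta=0$.

For this pattern, $k(P)=0$ and the frozen signs persist near $P$. Proposition 3 also shows that $m_x,h_x$ are locally Lipschitz. Hence, as $t\downarrow0$,
$$U\bigl((1+t\theta)P\bigr)=U(P)+t\psi(\theta)+o(t),\qquad \psi(\theta)=\langle v,\theta\rangle+\sum_j|\langle a_j,\theta\rangle|.\tag{6}$$
The function $\psi$ is a maximum of linear forms whose largest norm is $\sigma$. It is therefore $\sigma$-Lipschitz, and $\|v\|\le\sigma$.

### 4.2 The optimal slack

For positive weights summing to one, write $\Omega_w=(V_{ij}/\sqrt{w_iw_j})_{i,j}$, so that $\kappa^2=\inf_w\|\Omega_w\|_F$.

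**Proposition 4 (Duality).** *With $K$ ranging over positive semidefinite operators on $\mathcal H$,*
$$\kappa=\max_{\|K\|_F\le1}\sum_j\langle a_j,Ka_j\rangle^{1/2},\tag{7}$$
*and*
$$\inf_w\|\Omega_w\|_{\rm op}\le\tfrac\pi2\sigma^2.\tag{8}$$
*If $V$ has rank $r\ge1$, then $r^{-1/4}\tau\le\kappa\le2\sqrt{\sigma\tau}$.*

**Theorem 5 (Instance-optimal slack).** *There are absolute constants $c,C>0$ such that the following hold under Assumption 1, for every $\alpha\in(0,1/4]$.*

*(a) Every honest sequence satisfies, at every $P\in\mathcal P$,*
$$\operatorname{slack}_P(\widehat U)\ge c\bigl(\sigma\lambda^{1/2}+\kappa\lambda^{1/4}\bigr).$$

*(b) Algorithm 1 is honest and satisfies, at every $P\in\mathcal P$,*
$$\operatorname{slack}_P(\widehat U)\le C\bigl(\sigma\lambda^{1/2}+\kappa\lambda^{1/4}\bigr).$$

*(c) Along any sequence of instances and levels with $\alpha\to0$ and $\sigma\lambda^{1/4}/\kappa\to0$, these bounds sharpen to*
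$$\bigl(2/\sqrt\pi-o(1)\bigr)\kappa\lambda^{1/4}\qquad\text{and}\qquad\bigl(\sqrt2+o(1)\bigr)\kappa\lambda^{1/4}.$$

Part (a) applies even to an honest procedure designed for the particular law $P$. The two constants in (c) differ by the factor $\sqrt{\pi/2}<1.26$.

## 5 PROPOSED CONFIDENCE BAND

Put $\lambda'=\log(3/\alpha)$ and $N_w(y)^2=\sum_jy_j^2/w_j$. Cauchy–Schwarz gives $\|y\|_1\le N_w(y)$. Noise with covariance $V$ raises the mean of $N_w^2$ by exactly $\operatorname{tr}\Omega_w$, whatever the signal. Subtracting this bias leads to
$$B_{V,w}(y)=\sqrt{2\lambda'\|\Omega_w\|_{\rm op}}+\min\Bigl\{\|y\|_1,\ \bigl(N_w(y)^2-\operatorname{tr}\Omega_w+2\sqrt{\lambda'}\|\Omega_w\|_F+2\lambda'\|\Omega_w\|_{\rm op}\bigr)_+^{1/2}\Bigr\}.\tag{9}$$
Set $B=0$ when $J=0$.

**Algorithm 1: Weighted quadratic band**

1. Let $\widetilde P$ be the empirical law of the first $\lceil\sqrt n\rceil$ records, and $\widehat P$ that of the rest. If either misses a support point, report $1$.
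2. Freeze the pattern $(M,k)$ of $\widetilde P$ at threshold $\delta=n^{-1/8}$. At $\widetilde P$, compute the influence standard deviation $\widetilde\sigma_0$ of $M$ and the influence covariance $\widetilde V$ of $k$.
3. Choose $w$ to minimize $\|\widetilde\Omega_w\|_F+\sqrt{\lambda'}\|\widetilde\Omega_w\|_{\rm op}$, subject to $\sum_jw_j=1$ and $w_j\ge1/(\lambda'J)$.
4. Report
$$\widehat U_n=M(\widehat P)+n^{-1/2}\Bigl\{\widetilde\sigma_0\sqrt{2\lambda'}+B_{\widetilde V,w}\bigl(\sqrt n\,k(\widehat P)\bigr)+1/\log n\Bigr\}.$$

Step 3 is a convex program, so the $2^J$ branches in (2) are never enumerated. The term $1/\log n$ protects coverage when variances vanish and adds nothing to the slack.

## 6 EXAMPLES

**Actions that do not affect the state.** Let $T$ be a symmetric transition matrix on $S\ge2$ states, invariant under a transitive permutation group. There are three actions $0,1,2$, each with transition matrix $T$. Policy $\pi_j$ plays actions $j$ and $2$ with probability $1/2$ each. The initial state and the logged cell are uniform.

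The reward, the response, and the recovery of an audited missing reward are independent fair coins, independent of the transition. We audit the cells with action $0$ or $1$, which are exactly those with positive audit score. All other cells are tied, so the value difference is point identified. The analyst knows the support of the record law but not its probabilities.

**Proposition 6 (The spectrum determines the gain).** *Let $H=(I-T^2)(I-\gamma T)^{-2}$ and $\beta=\sqrt{3/8}\,\gamma(\Gamma-1)/\{4(\Gamma+1)\}$. In this instance,*
$$\kappa=\beta\|H\|_F^{1/2},\qquad\tau=\beta(\operatorname{tr}H)^{1/2},\qquad \tfrac34\le\sigma\le\tfrac34+\beta\|H\|_{\rm op}^{1/2}.$$

**Random walks.** Take the lazy simple random walk on $\mathbb Z_L^D$, with $S=L^D$ and $\gamma=1-L^{-2}$. At a nonzero integer frequency $q\in(-L/2,L/2]^D$, the eigenvalue of $I-T$ has order $|q|^2/L^2$. The eigenvalue of $H$ therefore has order $L^2/|q|^2$. Summing gives Table 1.

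Table 1: Orders of slack for fixed $\Gamma$, $\alpha$, and $D$.

| Dimension | Optimal slack | Sign envelope | Possible gain |
|---|---|---|---|
| $1$ | $S$ | $S$ | $1$ |
| $2$ | $S^{1/2}$ | $(S\log S)^{1/2}$ | $(\log S)^{1/2}$ |
| $3$ | $S^{1/3}$ | $S^{1/2}$ | $S^{1/6}$ |
| $4$ | $(S\log S)^{1/4}$ | $S^{1/2}$ | $(S/\log S)^{1/4}$ |
| $\ge5$ | $S^{1/4}$ | $S^{1/2}$ | $S^{1/4}$ |

**Conclusion.** Ambiguity that cancels in the population still has a sampling cost, given by (3). The sign envelope attains its order exactly when $\tau=O(\sigma\lambda^{1/2})$.

## A PROOFS

Throughout, $G$ is a standard Gaussian vector in $\mathcal H$, and $\Phi$ is the normal distribution function. A $\sigma$-Lipschitz function of $G$ has variance at most $\sigma^2$. It exceeds its mean by more than $\sigma\sqrt{2u}$ with probability at most $e^{-u}$.

### A.1 Proof of Proposition 3

The weights $\omega_{i-1}$ and $\omega_i$ differ only at $r_i$. Hence
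$$\mathbb E[(R-r_i)\omega_i]=\mathbb E[(R-r_i)\omega_{i-1}]=\Gamma\,\mathbb E(R-r_i)_+-\mathbb E(r_i-R)_+=:g_i,$$
and $g_i$ has the sign of $e_+-r_i$. So does
$$f_i-f_{i-1}=g_i\bigl(1/\mathbb E\omega_i-1/\mathbb E\omega_{i-1}\bigr).$$
For the largest $i$ with $r_i\le e_+$, the expectile equation gives $f_i=e_+$. The sequence thus rises from $f_0=\mathbb ER$ to $e_+$ and falls to $f_k=\mathbb ER$. Its total variation is $2(e_+-\mathbb ER)$. □

### A.2 Proof of Proposition 4

The matrix $\Omega_w$ has the same nonzero eigenvalues as $Q_w=\sum_ja_j\otimes a_j/w_j$. Therefore
$$\|\Omega_w\|_F=\max_{K\succeq0,\ \|K\|_F\le1}\sum_j\frac{\langle a_j,Ka_j\rangle}{w_j}.$$
The same formula with the constraint $\operatorname{tr}K\le1$ gives $\|\Omega_w\|_{\rm op}$. Both norms are thus convex in $w$, decreasing in each coordinate, and homogeneous of degree $-1$.

The sum is continuous, convex in $w$, and linear in $K$, and $K$ ranges over a compact convex set. Sion's (1958) theorem lets us exchange $\inf_w$ and $\max_K$. By Cauchy–Schwarz, the infimum over $w$ is $(\sum_j\langle a_j,Ka_j\rangle^{1/2})^2$. This proves (7).

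Define
$$g(K):=\mathbb E\psi(K^{1/2}G)=\sqrt{2/\pi}\sum_j\langle a_j,Ka_j\rangle^{1/2}\le\sigma\sqrt{\operatorname{tr}K}.\tag{10}$$
The inequality uses $\psi(\theta)\le\sigma\|\theta\|$. Combining it with the operator-norm exchange proves (8).

Taking $K$ in (7) to be $r^{-1/2}$ times the projection onto the span of the $a_j$ gives $\kappa\ge r^{-1/4}\tau$. Finally, average the weights $\|a_j\|/\tau$ with nearly optimal weights in (8). This gives $\operatorname{tr}\Omega_w\le2\tau^2$ and $\|\Omega_w\|_{\rm op}\le\pi\sigma^2+o(1)$. Since $\|\Omega_w\|_F^2\le\|\Omega_w\|_{\rm op}\operatorname{tr}\Omega_w$, we obtain $\kappa^4\le2\pi\sigma^2\tau^2$. □

### A.3 Proof of the lower bounds in Theorem 5

If $\sigma=0$, then $\kappa=0$ and there is nothing to prove. Assume $\sigma>0$.

**Passing to the limit.** Put $Y_n=\sqrt n(\widehat U_n-U(P))$. Define $G_n\in\mathcal H$ by letting $\langle G_n,\theta\rangle$ be $n^{-1/2}$ times the sum of $\theta$ over the records. Along a subsequence, $(Y_n,G_n)$ converges in law to a pair $(Y,G)$ in $[-\infty,\infty]\times\mathcal H$. Call its law $\mathbb P_0$. By (4), the slack is at least $\mathbb E_0Y_+$.

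For fixed $\theta$, the laws $(1+\theta/\sqrt n)P$ eventually lie in a compact subset of $\mathcal P$. Their log likelihood ratios are $\langle\theta,G_n\rangle-\|\theta\|^2/2+o_P(1)$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law of $(Y_n,G_n)$ under them is
$$d\mathbb P_\theta=\exp\{\langle\theta,G\rangle-\|\theta\|^2/2\}\,d\mathbb P_0.$$
Apply honesty, (6), and the portmanteau theorem to the closed sets $\{Y\ge\psi(\theta)-\varepsilon\}$, and let $\varepsilon\downarrow0$. This gives
$$\mathbb P_\theta\{Y\ge\psi(\theta)\}\ge1-\alpha\quad\text{for every }\theta\in\mathcal H.\tag{11}$$

**One direction.** Choose a unit vector $\theta_0$ with $\psi(\theta_0)=\sigma$. Applying (11) at $u\theta_0$ and the Neyman–Pearson lemma gives $\mathbb P_0(Y\ge u\sigma)\ge\Phi(\Phi^{-1}(1-\alpha)-u)$. Integrating over $u>0$,
$$\mathbb E_0Y_+\ge\sigma\Phi^{-1}(1-\alpha)\ge c\,\sigma\lambda^{1/2}.\tag{12}$$

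**Many directions.** Let $K_*$ attain (7). Fix $t,u>0$ and $\varepsilon\in(0,1)$. Obtain $K$ by capping the eigenvalues of $tK_*$ at $\varepsilon$. Since $(y-\varepsilon)_+\le y^2/(4\varepsilon)$, the remainder $tK_*-K$ has trace at most $t^2/(4\varepsilon)$. The function $g$ in (10) is subadditive, so
$$g(K)\ge\sqrt{2t/\pi}\,\kappa-\frac{\sigma t}{2\sqrt\varepsilon}.\tag{13}$$

We compare two laws of $(\theta,Y,G)$. Under $\mathbb J_1$, draw $\theta\sim N(0,K)$ and then $(Y,G)\sim\mathbb P_\theta$. With $A=K(I+K)^{-1}$, the posterior of $\theta$ given $(Y,G)$ is $N(AG,A)$. Under $\mathbb J_0$, draw $(Y,G)\sim\mathbb P_0$ and then draw $\theta$ from this same posterior.

Let $y_i$ be the eigenvalues of $K$, so that $\sum_i y_i^2\le t^2$. In the corresponding eigenbasis,
$$\mathcal L:=\log\frac{d\mathbb J_0}{d\mathbb J_1}=\frac12\sum_i\Bigl\{\log(1+y_i)-\frac{y_i}{1+y_i}G_i^2\Bigr\}.$$
Its mean under $\mathbb J_0$ is at most $t^2/4$, because $\log(1+y)-y/(1+y)\le y^2/2$. For $b\ge0$,
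$$\mathbb E_0e^{b(1-G_i^2)/2}=e^{b/2}(1+b)^{-1/2}\le e^{b^2/4}.$$
Chernoff's bound therefore gives $\mathbb J_0(\mathcal L>t^2/4+u)\le e^{-u^2/t^2}$.

By (11), the event $E=\{Y\ge\psi(\theta)\}$ satisfies $\mathbb J_1(E^c)\le\alpha$. Hence
$$p:=\mathbb J_0(E^c)\le e^{-\lambda+t^2/4+u}+e^{-u^2/t^2}.\tag{14}$$

Under $\mathbb J_0$, the vector $\theta$ is centered Gaussian with covariance $A+A^2=K(I-A^2)$. This lies between $(1-\varepsilon^2)K$ and $I$. Thus $\psi(\theta)$ has mean at least $\sqrt{1-\varepsilon^2}\,g(K)$ and standard deviation at most $\sigma$.

Pointwise, $Y_+\ge\psi(\theta)\mathbb I_E$. The covariance of $\psi(\theta)$ and $\mathbb I_E$ is at least $-\sigma/2$. Together with (13), this yields
$$\mathbb E_0Y_+\ge(1-p)\sqrt{1-\varepsilon^2}\sqrt{2t/\pi}\,\kappa-\frac\sigma2\Bigl(1+\frac t{\sqrt\varepsilon}\Bigr).\tag{15}$$

**Choosing the parameters.** Take $t=\sqrt\lambda/2$, $u=7\lambda/16$, and $\varepsilon=1/2$. Since $\lambda\ge\log4$, (14) gives $p\le e^{-\lambda/2}+e^{-49\lambda/64}<0.85$. So (15) is at least $c\kappa\lambda^{1/4}-C\sigma\lambda^{1/2}$. A suitable convex combination with (12) proves (a).

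For (c), take $t=2(1-\varepsilon)\sqrt\lambda$ and $u=\varepsilon\lambda/2$. Then $p\to0$, and the subtracted term in (15) is $o(\kappa\lambda^{1/4})$. Letting $\varepsilon\downarrow0$ gives the constant $2/\sqrt\pi$. □

### A.4 The band under Gaussian noise

**Lemma 7.** *Let $\xi\sim N(0,V)$, where $V$ may be singular, and fix positive weights $w$ summing to one. For every $\vartheta\in\mathbb R^J$,*
$$\mathbb P\{B_{V,w}(\vartheta+\xi)<\|\vartheta\|_1\}\le2\alpha/3.$$
*Moreover,*
$$\mathbb EB_{V,w}(\xi)\le2\sqrt{2\lambda'\|\Omega_w\|_{\rm op}}+\sqrt{(2\sqrt{\lambda'}+1)\|\Omega_w\|_F}.\tag{16}$$

*Proof.* Write $f=\|\Omega_w\|_F$, $\ell=\|\Omega_w\|_{\rm op}$, $q=N_w(\vartheta)^2$, and $Q=N_w(\vartheta+\xi)^2$. We bound the failure probability of each term in the minimum in (9).

For $z=\operatorname{sign}(\vartheta)$ we have $z^\top Vz\le\ell\sum_jw_j=\ell$ and $\|\vartheta+\xi\|_1\ge\|\vartheta\|_1+z^\top\xi$. The first term therefore fails with probability at most $e^{-\lambda'}=\alpha/3$.

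In an eigenbasis of $\Omega_w$, the variable $Q$ is a sum of squares of independent $N(y_i,\ell_i)$ variables. Here $\ell_i$ are the eigenvalues and $\sum_iy_i^2=q$. For $t\ge0$,
$$\log\mathbb Ee^{-tQ}=-\sum_i\Bigl\{\tfrac12\log(1+2t\ell_i)+\frac{ty_i^2}{1+2t\ell_i}\Bigr\}\le-t(\operatorname{tr}\Omega_w+q)+t^2(f^2+2\ell q).$$
By Chernoff's bound, with probability at least $1-\alpha/3$,
$$Q-\operatorname{tr}\Omega_w\ge q-2f\sqrt{\lambda'}-2\sqrt{2\lambda'\ell q}.$$
Completing the square gives
$$\bigl(\sqrt q-\sqrt{2\lambda'\ell}\bigr)^2\le Q-\operatorname{tr}\Omega_w+2f\sqrt{\lambda'}+2\lambda'\ell.$$
Since $\|\vartheta\|_1\le\sqrt q$, the second term is valid on this event.

At $\vartheta=0$, the variable $Q-\operatorname{tr}\Omega_w$ is centered with variance $2f^2$. Its positive part has mean at most $f$, and Jensen's inequality gives (16). □

### A.5 Proof of the upper bounds in Theorem 5

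**Honesty.** Fix a compact $\mathcal K\subset\mathcal P$. On a neighborhood of $\mathcal K$, the smooth functions of Section 4.1 have bounded first and second derivatives, and $m_x,h_x$ are Lipschitz. There are finitely many patterns. The following estimates are therefore uniform over patterns and $P\in\mathcal K$.

With probability tending to one, $\|\widetilde P-P\|\le n^{-1/6}$. Condition on any such design sample. Since $n^{-1/6}=o(\delta)$, all frozen signs are correct at $P$ for large $n$, so (5) holds at $P$. Cells treated by step 2 of the pattern satisfy $|c_x(P)|\le2\delta$. For them,
$$(c_xh_x)(\widehat P)-(c_xh_x)(P)=h_x(P)\{c_x(\widehat P)-c_x(P)\}+O_P(\delta n^{-1/2}),$$
and the same holds for $c_xm_x$. All other terms have ordinary Taylor expansions.

We use the following consequence of Yurinskii's coupling (Pollard, 2002, Chapter 10). In fixed dimension, a normalized sum of $n$ uniformly bounded, centered i.i.d. vectors can be coupled to a Gaussian vector with the same covariance, at distance $O(n^{-1/8})$ with probability tending uniformly to one. No lower bound on the covariance is required. Thus
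$$\sqrt n\{(M,k)(\widehat P)-(M,k)(P)\}=(\xi_0,\xi)+O_P(n^{-1/8}).$$
Here $(\xi_0,\xi)$ is centered Gaussian, with $\operatorname{Var}\xi_0=\sigma_0^2$ and $\operatorname{Cov}\xi=V$ computed for the frozen pattern at $P$. These quantities are Lipschitz in $P$, so $\widetilde\sigma_0^2-\sigma_0^2$ and $\widetilde V-V$ are $O(n^{-1/6})$.

Changing $u\ge0$ by $\eta$ changes $(u^2+r)_+^{1/2}$ by at most $\eta+(2\eta\sqrt{|r|})^{1/2}$. This function is also $1/2$-Hölder in $r$. The weights are bounded below, so with $\vartheta=\sqrt n\,k(P)$, whatever its size,
$$\sqrt n(\widehat U_n-U(P))=\bigl(\xi_0+\sigma_0\sqrt{2\lambda'}\bigr)+\bigl(B_{V,w}(\vartheta+\xi)-\|\vartheta\|_1\bigr)+\frac1{\log n}+O_P(n^{-1/16}).\tag{17}$$
The first bracket is negative with probability at most $\alpha/3$. By Lemma 7, the second is negative with probability at most $2\alpha/3$. The term $1/\log n$ dominates the remainder. This proves honesty.

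**Slack.** Now fix $P$. With probability tending to one, the frozen pattern is the one defining (2). Then $\vartheta=0$ and $\sigma_0=\|v\|\le\sigma$.

Let $w^F$ and $w^{\rm op}$ be nearly optimal in (2) and (8). For $\eta\in(0,1)$, the weights
$$(1-1/\lambda')\{(1-\eta)w_j^F+\eta w_j^{\rm op}\}+1/(\lambda'J)$$
are feasible in step 3. By monotonicity and homogeneity, the selected weights satisfy, up to a term vanishing with $n$,
$$\|\Omega_w\|_F+\sqrt{\lambda'}\|\Omega_w\|_{\rm op}\le\frac1{1-1/\lambda'}\inf_\eta\Bigl\{\frac{\kappa^2}{1-\eta}+\frac{\pi\sqrt{\lambda'}\sigma^2}{2\eta}\Bigr\}=\frac{\bigl(\kappa+\sqrt{\pi/2}\,\lambda'^{1/4}\sigma\bigr)^2}{1-1/\lambda'}.\tag{18}$$
By (17), the slack is at most $\sigma(1+\sqrt{2\lambda'})$ plus the largest value of (16) allowed by (18). Since $2<\lambda'\le2\lambda$, this proves (b).

In the regime of (c), the right side of (18) is $(1+o(1))\kappa^2$. We always have $\|\Omega_w\|_F\ge\kappa^2$, so $\sqrt{\lambda'}\|\Omega_w\|_{\rm op}=o(\kappa^2)$. Then (16) is at most $(\sqrt2+o(1))\kappa\lambda^{1/4}$. □

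### A.6 Proof of Corollary 1

Let $P_n=P+O(n^{-1/2})$, allowing $P_n=P$. Pass to a subsequence along which $\sqrt n\,k(P_n)\to\vartheta$. The source paper's bound, at one-sided level $\alpha$, is the plug-in endpoint plus $(q_n)_+/\sqrt n$. Here $q_n$ is the conditional $(1-\alpha)$-quantile of the upper envelope in its equation (60).

Its screening threshold is $n^{-2/5}$. With probability tending to one, it retains both branches exactly at the ties of $P$. The multiplier envelope then converges in conditional law to $\psi(-G)$, which has mean $\sqrt{2/\pi}\,\tau$. Every $(1-\alpha)$-quantile $q$ of this limit satisfies
$$\max\bigl\{\sigma\Phi^{-1}(1-\alpha),\ \sqrt{2/\pi}\,\tau-\sigma\bigr\}\le q\le\sqrt{2/\pi}\,\tau+\sigma\sqrt{2\lambda}.$$
The first lower bound uses a single branch. The second holds because a median is within one standard deviation of the mean. The upper bound is Gaussian concentration.

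The scaled plug-in error converges in law to $\xi_0+\|\vartheta+\xi\|_1-\|\vartheta\|_1$. This has nonnegative mean, and its absolute mean is at most $\sigma+\tau$. The envelope's slack therefore has order $\tau+\sigma\lambda^{1/2}$.

The lower bound on the ratio follows from Theorem 5 and $\kappa\le2\sqrt{\sigma\tau}$. For the upper bound, note that all kinks here are occupancy ties. Every $c_x$ is linear in the two state-occupancy vectors, so $\operatorname{rank}V\le2S$ and $\tau\le(2S)^{1/4}\kappa$.

Finally, Algorithm 1 also selects the pattern of $P$ along $P_n$, with probability tending to one. By (9),
$$B_{V,w}(\vartheta+\xi)-\|\vartheta\|_1\le\sqrt{2\lambda'\|\Omega_w\|_{\rm op}}+\|\xi\|_1.$$
Equations (17) and (18) bound its slack by $C(\tau+\sigma\lambda^{1/2}+\kappa\lambda^{1/4})$. Since $\kappa\lambda^{1/4}\le\tau+\sigma\lambda^{1/2}$, the last claim follows. □

### A.7 Proofs of Proposition 6 and Corollary 2

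Both state occupancies are uniform, with common vector $d=\mathbf 1/S$. Every $m_x$ equals $1/2$, and each tied cell has $h_x=h=(\Gamma-1)/\{4(\Gamma+1)\}$.

Since $\sum_xc_x\equiv0$, occupancy errors do not enter $v$. Each of the $2S$ audited cells has $|c_x|=1/(2S)$, and its reward mean has influence variance $3S(1/8+1/4)$. Hence $\|v\|^2=9/16$.

Let $E_j$ be the error in the estimated transition matrix of action $j$. Differentiating the resolvent shows that the vector of tied contrasts has first-order error
$$\tfrac\gamma4\,d^\top(E_1-E_0)(I-\gamma T)^{-1}.$$
Write $T_s$ for row $s$ of $T$, viewed as a column. The vectors $\sqrt n\,E_0^\top d$ and $\sqrt n\,E_1^\top d$ are asymptotically independent, each with covariance
$$\frac3S\sum_s\{\operatorname{diag}(T_s)-T_sT_s^\top\}=\frac3S(I-T^2).$$
Thus $V=3\gamma^2h^2H/(8S)=\beta^2H/S$.

By transitivity, $H$ has constant diagonal, which gives $\tau$. The function $\|\Omega_w\|_F$ is convex and invariant under the group, so uniform weights minimize it. This gives $\kappa^2=S\|V\|_F$. Finally, $\|v\|\le\sigma\le\|v\|+\sqrt{S\|V\|_{\rm op}}$. This proves Proposition 6.

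For Corollary 2, take $T=\mathbf 1\mathbf 1^\top/S$. Then $H=I-T$, so $\kappa=\beta(S-1)^{1/4}$, $\tau=\beta(S-1)^{1/2}$, and $\sigma\asymp1$. No expectile falls on an atom, so Theorem 5 and Corollary 1 give the first two orders. If all cells are audited, then $J=0$ and $\|v\|=3/4$, which gives the third. □

## B ASSUMPTION SCOPE AND LIMITATIONS

**Order of limits.** As in the source paper, $n\to\infty$ with the MDP fixed. Our constants are absolute, but we do not bound the sample size at which the limit becomes accurate. Statements about growing $S$ compare these limits across instances.

**Near ties.** Validity is locally uniform, while optimality is proved at each fixed law. At distance $n^{-1/2}$ from a tie we prove only the comparison in Corollary 1. A polynomial gain should not be expected uniformly there. For $J$ independent unit-variance Gaussian coordinates, the minimax error for the $\ell_1$ norm of the mean has order $J/\sqrt{\log J}$ (Cai & Low, 2011).

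**Observation model.** We assume finitely many reward values, independent records, observed transitions, and outcome-independent recovery. Selective audit success and jointly missing transitions are not covered.
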